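# Electromagnetic Contraction of Balanced Reciprocal Power Networks: an Exact Phasor Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phasor circuits describe only sinusoidal motions at constant rotor speeds. Contraction tests cover all motions but are regarded as conservative. We show that both give the same stability boundary for balanced, passive, reciprocal networks whose nominal linear circuit is stable. The network may contain any number of constant-field salient-pole machines, single-cage induction machines and isotropic two-slope saturable cores. The boundary is set by one number, the peak gain of a phasor circuit. If it is below one, any two solutions with the same sources and rotor motions converge exponentially to each other, however the rotors move. If it is above one, some constant speeds and balanced sinusoidal sources produce two steady states with different stored energies. In the absence of induction machines, every Lyapunov exponent is the growth rate of a phasor mode. For RLC networks whose nonlinear or salient edges are inductive and have winding resistance, we also treat stabilization. Apart from the borderline case, the gain at the grid frequency alone decides whether local passive filters, transparent at that frequency, can make the network contracting. Synchronization of the rotors is not claimed.

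## I. Introduction

A large disturbance makes rotors swing or slip and drives iron into saturation. The stored energy of the network then becomes a nonlinear, time-varying function of its fluxes and charges. Passivity no longer guarantees that electromagnetic transients die out, as self-excitation and ferroresonance show. Three types of methods address this problem.

The first is phasor analysis. Circle diagrams locate the self-excitation region of a machine at constant speed [2]. On their face, they say nothing about several machines moving out of step.

The second is the energy method, based on the port-Hamiltonian (pH) model of [3]. Jiang, Lagoa and Li [1] asked for a class of systems whose Hamiltonian has the same limiting behavior along all solutions. They proposed constant damping and strict convexity as sufficient conditions. These conditions do not suffice (Section V-A), so it remains to determine which networks have the property.

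The third is contraction analysis with a quadratic metric [5], [6], which leads to tests of circle-criterion type. Such tests are necessary for a single complex feedback block [8], for forced Newtonian systems [9], and for perturbations with arbitrary memory [10]. A power network instead has many separate elements, each with its own physical law. For general structured problems, the gap between the exact frequency-wise margin and its convex bound is unbounded [11], and the exact margin is NP-hard to compute [12].

This suggests the question: *for which networks do electromagnetic transients die out under every rotor motion, and can phasor analysis identify them?*

We answer it by using reciprocity, which physical RLC networks have and general pH systems lack. The contributions, under the assumptions of Section II, are as follows.

- One phasor gain separates global contraction from the coexistence of sinusoidal steady states, for any size and topology (Proposition 1). The failure is produced by the given machines and cores.
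- Without induction machines, every growth or decay exponent, under any rotor motion, is that of a phasor mode. If all salient or nonlinear edges are synchronous machines, it already occurs when they turn together at one constant speed (Proposition 2).
- For inductive edges with winding resistance, the only obstruction to stabilization by transparent passive filters lies at the grid frequency (Proposition 3).

The sufficient direction of Proposition 1 is the multivariable circle criterion, and we claim no novelty for it. The algebraic fact in Lemma 1 is due to Yamamoto and Kimura [13]. The recent preprint [7] also concerns contraction over classes of Hamiltonians; its full text was not available to us. The contribution here is the exactness for physical multi-machine dynamics, the description of all exponents, and the filter theorem.

The rotor speeds are unrestricted, so the speed at which contraction fails may lie outside the operating range. We do not prove that rotors synchronize, which is a delicate question even for one machine on an infinite bus [4].

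*Notation:* The imaginary unit is $j$. The conjugate, transpose and Hermitian transpose are $\bar x$, $A^{\mathsf T}$ and $A^{\mathsf H}$. Norms are Euclidean or spectral. Gradients and Hessians on $\mathbb C^n$ are those of $\mathbb R^{2n}$.

## II. Background

### A. Reciprocal Port-Hamiltonian Network

We use complex $\alpha\beta$-coordinates, as in [1]. Edge $i$ stores a flux or charge $x_i\in\mathbb C$. Its current or voltage $y_i$ is the gradient of its energy $H_i$ with respect to $x_i$. The Hamiltonian is $H=\sum_iH_i$, and
$$\dot x=Ay+u(t),\tag{1}$$
where $u$ is a continuous source. Each edge has slope bounds $0<a_i\le b_i$. Put
$$q_i=\frac{a_i+b_i}{2},\quad r_i=\frac{b_i-a_i}{2},\quad Q=\operatorname{diag}(q_i),\quad E=\operatorname{diag}(\sqrt{r_i}).$$
We assume throughout:

- **(A1)** Passivity: $A+A^{\mathsf H}\preceq0$.
- **(A2)** Reciprocity: $A^{\mathsf T}=SAS$ for a diagonal matrix $S$ with entries $\pm1$.
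- **(A3)** The nominal matrix $AQ$ is Hurwitz.

The networks of [1] have the form
$$A=W-\operatorname{diag}(D_i),\qquad \Re D_i\ge0.\tag{2}$$
Here $D_i$ is a series resistance or a load admittance. The matrix $W$ is real and skew-symmetric, and it couples inductive edges only to capacitive ones. Then (A1) holds, and (A2) holds with $S_{ii}=1$ on inductive edges and $-1$ on capacitive edges. Assumption (A3) is automatic if every $\Re D_i>0$.

### B. Edge Models

A *convex edge* has $y_i=\nabla H_i(t,x_i)$, where $\nabla H_i$ is continuous, $\nabla H_i(t,0)$ is bounded, and $\nabla H_i(t,x_i)-q_ix_i$ is $r_i$-Lipschitz in $x_i$. For smooth $H_i$, the last condition means $a_iI\preceq D^2H_i\preceq b_iI$.

The following four types are called *standard*. The subscript $i$ is omitted.

1. *Linear edge:* $y=ax$ and $a=b$.

2. *Saturable core* with knee flux $\rho>0$ and $a<b$:
$$H=\tfrac a2|x|^2+r(|x|-\rho)_+^2.$$

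3. *Synchronous machine* with constant field flux $\psi$, rotor angle $\theta(t)$, $a=1/L_d$ and $b=1/L_q$:
$$y=q\xi-re^{2j\theta}\bar\xi,\qquad \xi=x-\psi e^{j\theta},\qquad H=\tfrac12\Re\{\bar\xi y\}.\tag{3}$$
The round-rotor machine of [1] is the case $r=0$.

4. *Induction machine* with rotor flux $\zeta$, speed $\dot\theta(t)$ and rotor time constant $\tau>0$:
$$y=ax+2r(x-\zeta),\qquad \dot\zeta=j\dot\theta\zeta+(x-\zeta)/\tau.\tag{4}$$
Here $H=\frac a2|x|^2+r|x-\zeta|^2$, and $1/a>1/b$ are the no-load and transient inductances.

Types 1–3 are convex edges. A *rotor motion* is any choice of $C^1$ functions $\theta_i(t)$. The electromagnetic state is $X=(x,\zeta)$.

### C. Contraction and Two Classical Results

**Definition 1.** The network is *contracting* if there are $C,c>0$ such that any two solutions with the same source and rotor motion satisfy
$$\|X(t)-X'(t)\|\le Ce^{-c(t-t_0)}\|X(t_0)-X'(t_0)\|,\qquad t\ge t_0.$$
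The constants must not depend on the source or the motion. ◊

We use the strict Kalman–Yakubovich–Popov lemma [14]. Suppose that $F$ has no eigenvalue on the line $\Re s=\lambda$ and that $\|C(sI-F)^{-1}B\|<1$ on that line. Then there are a Hermitian $P$ and $\varepsilon>0$ such that, for all $\delta$ and $w$,
$$2\Re\{\delta^{\mathsf H}P((F-\lambda I)\delta+Bw)\}+\|C\delta\|^2-\|w\|^2\le-\varepsilon\|\delta\|^2.\tag{5}$$
The complex case follows from the real one by averaging over $(\delta,w)\mapsto(j\delta,jw)$.

We also use Takagi's factorization [15]: if $M=M^{\mathsf T}$, there is a unit vector $v$ with $M\bar v=\|M\|v$.

## III. Exact Phasor Criterion

The proofs of all results are given in the Appendix.

### A. Phasor Modes

Let $\mathcal D_i$ be the closed disc with diameter $[a_i,b_i]$. For the two machine types, its boundary is the classical circle diagram. Define
$$G(s)=E(sI-AQ)^{-1}AE,\qquad\gamma(\nu)=\|G(j\nu)\|,\qquad\gamma_\infty=\max_{\nu\in\mathbb R}\gamma(\nu).$$
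Thus $\gamma(\nu)$ is a gain of the nominal linear phasor circuit at frequency $\nu$. The set of *phasor modes* is
$$\Lambda=\{s\in\mathbb C:\det(sI-A\operatorname{diag}(k_i))=0\text{ for some }k_i\text{ with }|k_i-q_i|=r_i\}.$$

**Lemma 1** (cf. [13]). Suppose that $s$ is not an eigenvalue of $AQ$ and that $\sigma=\|G(s)\|>0$. Then $s$ is an eigenvalue of $A\operatorname{diag}(q_i+r_i\kappa_i)$ for some $\kappa_i$ that all have modulus $1/\sigma$. It is not an eigenvalue if all $|\kappa_i|<1/\sigma$. ◊

### B. Contraction and Convergence of the Hamiltonian

A *sinusoidal regime* of frequency $\nu$ consists of a source $u_0e^{j\nu t}$, angles $\theta_i=\nu t+\phi_i$ for the synchronous machines, and constant speeds for the induction machines. A *steady state* is a solution $X_0e^{j\nu t}$. With standard edges, $H$ is constant on a steady state.

**Proposition 1 (Exact Contraction Criterion).**

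(i) Suppose that $\gamma_\infty<1$ and that every edge is convex or an induction machine. Then the network is contracting. If the source is bounded, the difference of the Hamiltonian values along any two solutions with the same source and rotor motion tends to zero. If the edges are standard, every sinusoidal regime has exactly one steady state, and it attracts all solutions.

(ii) Suppose that $\gamma_\infty>1$ and that the edges are standard. Then some sinusoidal regime has two steady states with different Hamiltonian values. In particular, the network is not contracting. ◊

So, for standard edges and $\gamma_\infty\ne1$, uniqueness of the phasor solution in all sinusoidal regimes implies global stability. It excludes subharmonic and chaotic responses to sinusoidal sources, and it excludes self-excitation during out-of-step motion.

**Remark 1.** The criterion does not involve the field fluxes, knee fluxes or rotor time constants. By [16], $\gamma_\infty<1$ exactly when
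$$\begin{bmatrix}AQ&AE^2A^{\mathsf H}\\-E^2&-(AQ)^{\mathsf H}\end{bmatrix}$$
has no imaginary eigenvalue.

**Remark 2.** The source in (ii) may act on any edge. If there are no cores, differences of solutions obey a linear equation that does not contain $u$, so contraction fails for every source.

**Remark 3.** The contraction statement in (i) also holds for machines with field and damper windings and a given field voltage. The interval $[1/b_i,1/a_i]$ must then contain the subtransient and synchronous inductances of both axes. Necessity is not claimed for an individual machine of this kind.

### C. All Growth and Decay Rates

The *exponent* of two distinct solutions with the same source and rotor motion is $\limsup_{t\to\infty}t^{-1}\log\|x(t)-x'(t)\|$.

**Proposition 2 (Phasor Modes Give All Exponents).** Let all edges be convex.

(i) Every exponent belongs to $\Re\Lambda$.

(ii) If the edges with $r_i>0$ have the form (3), every element of $\Re\Lambda$ is an exponent for a motion $\theta_i=\nu t+\phi_i$.

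(iii) A number $\lambda$ belongs to $\Re\Lambda$ if and only if the line $\Re s=\lambda$ contains an eigenvalue of $AQ$ or a point with $\|G(s)\|\ge1$. ◊

For the networks in (ii), the worst growth rate over all rotor motions is therefore attained by synchronous rotation. The borderline case is also settled for them: they are contracting if and only if $\gamma_\infty<1$.

## IV. Stabilization and Swing Dynamics

### A. Passive Filters and the Grid Frequency

A lightly damped resonance at any frequency can make $\gamma_\infty>1$. We ask whether passive hardware can restore contraction without changing the phasor model at the grid frequency $\omega>0$.

Consider a network (2) in which every edge with $r_i>0$ is inductive and has a real winding resistance $D_i=R_i>0$. A *filter* is a two-port of resistors, inductors, capacitors and ideal transformers, inserted in each phase at the terminals of such an edge. It is *transparent* if it acts as a direct connection at frequency $\omega$. A set of filters is *admissible* if the filtered network again has the form (1) with (A1)–(A3).

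Put $\gamma_\omega=\max\{\gamma(\omega),\gamma(-\omega)\}$. This equals $\gamma(\omega)$ when $A$ is real.

**Proposition 3 (Exact Condition for Passive Stabilization).** Consider a network as above.

(i) If $\gamma_\omega<1$, there are admissible transparent filters with which the network is contracting. The same filters work for all convex edges and induction machines with the given slope bounds.

(ii) If $\gamma_\omega>1$ and the edges are standard, no admissible transparent filters make the network contracting. ◊

The filters use no measurement or communication, and they dissipate nothing in a steady state of frequency $\omega$. The result concerns existence: the filters constructed can have high order and very narrow bands.

### B. Swing Dynamics

The preceding results allow every rotor motion, including the one generated by the swing equations
$$M_i\ddot\theta_i=T_i-F_i\dot\theta_i-T_i^e,\qquad M_i,F_i>0.\tag{6}$$
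Here $T_i$ is constant and $T_i^e$ is the electrical torque, which equals $\partial H_i/\partial\theta_i$ for the model (3).

**Proposition 4 (Closed Loop).** Let the edges be standard, let $u=0$, and let edge 1 be a synchronous machine.

(i) Suppose that $\gamma_\infty<1$. If, along a solution, all speeds and all angle differences between synchronous machines converge, then $e^{-j\theta_1}X$ converges. Its limit is the steady-state phasor determined by those limits.

(ii) Suppose that every edge is linear or an unexcited synchronous machine ($\psi_i=0$). Then $\gamma_\infty<1$ if and only if, for every torque vector, $H+\sum_i\frac12M_i\dot\theta_i^2$ converges to the same value along all solutions of (1) and (6). ◊

## V. Examples

### A. Convexity and Constant Damping Do Not Suffice

Take one edge with $A=-1+j\sqrt3$, $u=0$ and
$$H(t,x)=|x|^2+\tfrac12\Re\{\kappa e^{2j\nu t}\bar x^2\},\qquad\kappa=e^{-2\pi j/3},\quad\nu=2\sqrt3.$$
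The Hessian has eigenvalues $1$ and $3$. Since $A(2+\kappa)=j\nu$, the function $ce^{j\nu t}$ is a solution for every real $c$, and $H=3c^2/4$ along it. Hence Propositions 1 and 3 of [1] cannot both hold.

The correct rate follows from our Proposition 2. Let $A=W-dI$ with $d>0$, and let all edges have the bounds $a,b$. Then $A$ is normal, so $\|G(s)\|=\max_\alpha r|\alpha|/|s-q\alpha|$, where $\alpha$ runs over its eigenvalues. The largest exponent over all convex edges is
$$-\frac{a+b}{2}\,d+\frac{b-a}{2}\sqrt{d^2+\|W\|^2}.$$
It equals $-ad$ only if $W=0$ or $a=b$.

### B. Machine With a Series Capacitor

Connect one machine (3) to a resistance $R$ and a capacitance $C$. The phasor equation is singular when $1/k=1/(\nu^2C)+jR/\nu$, and $\gamma(\nu)=r/|k-q|$. In terms of reactances at frequency $\nu$, the condition $\gamma(\nu)<1$ reads
$$(X_C-X_d)(X_C-X_q)+R^2>0.$$
This is the exterior of the classical self-excitation circle. Minimizing over $\nu$ shows that the circuit is contracting if and only if
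$$R\sqrt C>\sqrt{L_d}-\sqrt{L_q}.$$

Take $X_d=1$, $X_q=0.6$ and $R=0.05$ per unit at the grid frequency. The inequality fails for both $X_C=2$ and $X_C=0.8$. In the first case $\gamma_\omega\approx0.40$, and a transparent filter restores contraction. In the second case $\gamma_\omega\approx2.83$, and none does.

## VI. Conclusion

For balanced reciprocal networks with standard edges, phasor analysis over all frequencies gives the exact boundary of electromagnetic contraction and of the convergence of Hamiltonian differences. In the setting of Section IV-A, phasor analysis at the grid frequency gives the exact boundary of what transparent passive filters can achieve. We have not obtained exact criteria for speed-limited rotors or for individual machines with unequal damper circuits.

## Appendix

### A. Proof of Lemma 1

We have $(sI-AQ)^{-1}A=A(sI-QA)^{-1}$. Transposing and using (A2) gives $G^{\mathsf T}=SGS$, so $GS$ is symmetric. Choose a unit vector $v$ with $GS\bar v=\sigma v$, and put
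$$w=S\bar v,\qquad\delta=(sI-AQ)^{-1}AEw.$$
Then $E\delta=\sigma v\ne0$ and $|w_i|=|v_i|$ for every $i$. Hence $w_i=\kappa_i(E\delta)_i$ with $|\kappa_i|=1/\sigma$, the phase being arbitrary when $v_i=0$. It follows that
$$s\delta=A(Q\delta+Ew)=A\operatorname{diag}(q_i+r_i\kappa_i)\delta.$$
The second claim follows from
$$\det(sI-A\operatorname{diag}(q_i+r_i\kappa_i))=\det(sI-AQ)\,\det(I-G(s)\operatorname{diag}(\kappa_i)).\tag{7}$$
Assumption (A3) was not used. □

### B. Proof of Proposition 1(i) and Remark 3

**1.** Let $\delta$, $f$ and $\eta$ be the differences of $x$, $y$ and $\zeta$ between two solutions. Put $z=E\delta$ and $w_i=(f_i-q_i\delta_i)/\sqrt{r_i}$, with $w_i=0$ if $r_i=0$. Then
$$\dot\delta=AQ\delta+AEw.\tag{8}$$
A convex edge satisfies $|w_i|\le|z_i|$.

An induction machine has $w_i=\sqrt{r_i}(\delta_i-2\eta_i)$. Put $U_i=2r_i\tau_i|\eta_i|^2$. The speed drops out of $\dot U_i=4r_i\Re\{\bar\eta_i(\delta_i-\eta_i)\}$, so
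$$\dot U_i\le|z_i|^2-|w_i|^2,\qquad\dot U_i\le2r_i(|\delta_i|^2-|\eta_i|^2).\tag{9}$$

**2.** Apply (5) with $F=AQ$, $B=AE$, $C=E$ and $\lambda=0$. Since $AQ$ is Hurwitz, $P\succ0$. For $V=\delta^{\mathsf H}P\delta+(1+\mu)\sum_iU_i$ and small $\mu>0$, (9) gives
$$\dot V\le-\varepsilon\|\delta\|^2+2\mu\sum_ir_i(|\delta_i|^2-|\eta_i|^2)\le-cV.$$
The sums run over the induction machines. This proves contraction.

If one of the two trajectories solves the equations only up to a residual $g(t)$, the same computation gives
$$\dot V\le-cV+C\sqrt V\,\|g\|.\tag{10}$$

**3.** For a bounded source, $X\equiv0$ has a bounded residual, so all solutions are bounded by (10). The gradient of $H$ is bounded on bounded sets, uniformly in $t$. Hence Hamiltonian differences tend to zero.

In a sinusoidal regime with standard edges, the equation for $e^{-j\nu t}X$ is autonomous. Its time-$T$ map is a contraction for large $T$. The unique fixed point of that map is fixed by the whole flow, so it is a globally attracting equilibrium.

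**4.** For Remark 3, expand the reciprocal operational inductance of each rotor axis in partial fractions:
$$y=a_0x+\sum_lc_l(x-\zeta_l),\qquad\tau_l\dot\zeta_l=x-\zeta_l+\text{field input}.$$
Here $c_l>0$ and $a\le a_0\le a_0+\sum_lc_l\le b$. Then
$$f-q\delta=\sum_l\frac{c_l}{2}(\delta-2\eta_l)+c_0\delta,\qquad|c_0|\le r-\sum_l\frac{c_l}{2}.$$
By the Cauchy–Schwarz inequality, $U=\sum_lc_l\tau_l\eta_l^2$ satisfies the first inequality in (9). It also satisfies $\dot U\le\sum_lc_l(\delta^2-\eta_l^2)$. Sum over the two axes and repeat step 2. □

### C. Proof of Proposition 1(ii)

**1.** Consider the time-invariant complex-linear systems $\dot\delta=Af$ with the following edge laws:

- A linear edge has $f_i=q_i\delta_i$.
- A core has $f_i=k_i\delta_i$, with $k_i$ in the interior of $\mathcal D_i$.
- A synchronous machine has $f_i=k_i\delta_i$, with $|k_i-q_i|=r_i$.
- An induction machine obeys (4) at a constant speed $\omega_i\in\mathbb R$. Its gain is
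$$k_i(s)=b_i-\frac{2r_i}{1+\tau_i(s-j\omega_i)}.$$

The parameter set is connected, and the spectral abscissa is continuous on it. If the constants $k_i$ are real and all $\omega_i=0$, the stored energy is nonincreasing by (A1). The abscissa is then at most zero.

**2.** We next find parameters with positive abscissa. Fix a small $\lambda>0$. For $\Re s=\lambda$, as $\omega_i$ ranges over $\mathbb R$, the gain $k_i(s)$ covers the circle with diameter
$$\Big[\,b_i-\frac{2r_i}{1+\tau_i\lambda},\ b_i\Big],$$
except for the point $b_i$. Assign this interval to each induction machine. Shrink each core interval about its center by the factor $1/(1+\lambda)$, and keep the other intervals. Let $G_\lambda$ be the resulting transfer matrix.

By (A1), its nominal matrix has no eigenvalue in $\Re s>0$. Since $\gamma_\infty>1$, continuity shows that $\|G_\lambda\|>1$ somewhere on $\Re s=\lambda$ when $\lambda$ is small. The norm tends to zero along this line, so it equals one at some point $s_0$. Lemma 1 gives $k_i$ on the modified circles with $\det(s_0I-A\operatorname{diag}(k_i))=0$.

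For each induction machine with $k_i\ne b_i$, choose $\omega_i$ so that $k_i(s_0)=k_i$. For the others, let $\omega_i\to\infty$. The functions $\det(sI-A\operatorname{diag}(k_i(s)))$ then converge locally uniformly on $\Re s>0$. The limit vanishes at $s_0$ and is nonzero for large real $s$. By Hurwitz's theorem, some finite speeds give a zero in $\Re s>0$.

**3.** By connectedness, some parameters give abscissa zero, and hence an eigenvalue $j\nu$. Let $(\delta,\eta)$ be an eigenvector. Then $j\nu\delta=Af$. Moreover $\delta\ne0$, because $\eta_i=\delta_i/(1+j\tau_i(\nu-\omega_i))$.

We now choose phasors $X_0$ and $X_0'=X_0+(\delta,\eta)$ whose co-states under the actual edge laws differ by $f$.

For linear edges and induction machines, take the components of $X_0$ to be zero.

For a synchronous machine, choose $\phi_i$ with $-r_ie^{2j\phi_i}\bar\delta_i=(k_i-q_i)\delta_i$, and take $x_i=\psi_ie^{j\phi_i}$. By (3), the co-states differ by $k_i\delta_i$.

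For a core with $\delta_i=0$, take $x_i=0$. Otherwise, omitting subscripts, write $(k-a)\delta=(b-a)\ell c$ with $\ell>0$ and $|c|=1$. Put
$$x'=(\rho+\ell)c,\qquad x=x'-\delta.$$
Since $k$ is interior to $\mathcal D$, we have $|k-a|^2<(b-a)\Re\{k-a\}$. This is equivalent to $\ell<\Re\{\bar c\delta\}$. Also
$$|x|^2=\rho^2+2\rho(\ell-\Re\{\bar c\delta\})+O(|\delta|^2).$$
After multiplying the eigenvector by a small positive number, we therefore have $|x|<\rho<|x'|$ for every such core. Its co-states differ by $a\delta+(b-a)\ell c=k\delta$.

**4.** Let $y_0$ be the co-state of $X_0=(x_0,\zeta_0)$, and put $u_0=j\nu x_0-Ay_0$. Both $X_0e^{j\nu t}$ and $X_0'e^{j\nu t}$ are steady states of the resulting regime. Every edge with $\delta_i\ne0$ stores strictly more energy in the second, and the other edges store the same energy. □

### D. Proof of Proposition 2

(iii) Suppose that $s\in\Lambda$ is not an eigenvalue of $AQ$. Then (7) gives $\|G(s)\|\ge1$.

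Conversely, suppose that the line has the stated property. If it contains an eigenvalue of $AQ$ that is not a pole of $G$, then (7) and continuity place that eigenvalue in $\Lambda$. Otherwise, $\|G\|$ is a continuous function from the line to $[0,\infty]$ that is infinite at every eigenvalue. It takes a value of at least one and tends to zero at infinity. Hence it equals one at a point that is not an eigenvalue, and Lemma 1 places that point in $\Lambda$.

(i) By (8), $\|\dot\delta\|\le C\|\delta\|$, so the exponent is finite. Let $\lambda\notin\Re\Lambda$. By (iii), inequality (5) holds at $\lambda$, with a possibly indefinite $P$ as in dominance theory [17]. Put $\tilde\delta=e^{-\lambda t}\delta$ and $V=\tilde\delta^{\mathsf H}P\tilde\delta$. Then
$$\dot V\le-\varepsilon\|\tilde\delta\|^2\le-c|V|$$
for some $c>0$. If $V$ is ever negative, $-V$ grows exponentially, and the exponent exceeds $\lambda$. Otherwise $V$ decays exponentially, and
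$$\|\tilde\delta(t)\|^2\le C'\int_t^{t+1}\|\tilde\delta\|^2\le C'V(t)/\varepsilon.$$
The exponent is then below $\lambda$. In neither case does it equal $\lambda$.

(ii) Let $s=\lambda+j\nu\in\Lambda$, with gains $k_i$ and eigenvector $\delta$. Choose $\phi_i$ as in step 3 of Appendix C. For $\theta_i=\nu t+\phi_i$,
$$-r_ie^{2j\theta_i}\,\overline{e^{st}\delta_i}=(k_i-q_i)e^{st}\delta_i.$$
Thus $e^{st}\delta$ solves the linear equation for differences of solutions. □

### E. A Filter That Follows a Given Path

Let $\Sigma_0$ be block diagonal with blocks $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. In this subsection and the next, every $\Sigma$ and $\Phi$ is complex symmetric and block diagonal with $2\times2$ blocks.

**Lemma 2.** Let $\Sigma(t)$, $0\le t\le1$, be continuous, with $\|\Sigma(t)\|\le1$, $\Sigma(0)=\Sigma_0$ and $\Sigma(1)=0$. For every $\epsilon\in(0,1)$ there is a stable, proper, real rational $\Phi(s)$ such that:

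- (a) $\Phi(\pm j\omega)=\Sigma_0$, and $\|\Phi\|<1$ elsewhere in the closed right half-plane, including infinity;
- (b) $\Phi(j\nu)$ is within $\epsilon$ of the path for all $\nu\ge0$;
- (c) $\|\Phi(j\nu)\|\le\epsilon$ if $\nu\ge0$ and $|\nu-\omega|\ge\epsilon$. ◊

*Proof.* **1.** Put $\mu=\epsilon/11$. Choose a Bernstein polynomial $p=p_1+jp_2$ within $\mu$ of the path, where $p_1$ and $p_2$ have real coefficients. It has the same end values as the path.

Define the band-pass function
$$B_\beta(s)=\frac{\beta s}{s^2+\beta s+\omega^2},\qquad B_\beta(j\nu)=\frac1{1+j\xi/\beta},\qquad\xi=\nu-\frac{\omega^2}{\nu},$$
and put
$$\chi=\Big(\frac1N\sum_{l=1}^N(1-B_{2^{-l}\beta})\Big)^2.$$
On the imaginary axis, the average in parentheses has real part in $[0,1]$. Its imaginary part is at most $4/N$ in modulus, because $\sum_l\min\{2^lt,(2^lt)^{-1}\}\le4$ for $t>0$. Hence $\chi(j\nu)$ is within $O(1/N)$ of $[0,1]$, uniformly in $\beta$ and $\nu$. Also, $\chi$ has double zeros at $\pm j\omega$. As $\beta\to0$, it tends to one uniformly on the axis away from those points.

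**2.** The all-pass function $\iota(s)=(s-\omega)/(s+\omega)$ satisfies $\iota(j\omega)=j$. Put
$$\Phi_0=p_1(\chi)+\iota\,p_2(\chi).$$
As $\beta\to0$, the difference $\Phi_0-p(\chi)=(\iota-j)p_2(\chi)$ tends to zero uniformly for $\nu\ge0$. Indeed, the first factor is small near $\omega$, and the second tends to $p_2(1)=0$ elsewhere.

Choose $N$ large and then $\beta$ small. Then $\Phi_0$ satisfies (b) and (c) with the error bound $2\mu$. The double zero gives $\|\Phi_0(j\nu)-\Sigma_0\|\le C\xi^2$ for some $C>0$.

**3.** Put $\alpha=3\mu$ and
$$\Phi=(1-\alpha)\Phi_0+\alpha B_{\beta'}\Sigma_0.$$
Since $\|\Phi-\Phi_0\|\le9\mu$ on the axis, (b) and (c) hold. From
$$|1-\alpha+\alpha B_{\beta'}|^2=1-(2\alpha-\alpha^2)\frac{\xi^2}{\xi^2+\beta'^2}$$
we obtain
$$\|\Phi(j\nu)\|\le1-\frac{\alpha\xi^2}{2(\xi^2+\beta'^2)}+C\xi^2.$$
Fix $\xi_0>0$ with $\xi_0^2<\alpha/(4C)$. For $\beta'\le\xi_0$, this bound is below one whenever $0<|\xi|\le\xi_0$. For $|\xi|\ge\xi_0$,
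$$\|\Phi(j\nu)\|\le(1-3\mu)(1+2\mu)+\alpha\beta'/\xi_0,$$
which is below one for small $\beta'$. Conjugation and the maximum principle give (a). □

### F. Proof of Proposition 3

(ii) Transparent filters leave $G(\pm j\omega)$ unchanged on the edges with $r_i>0$. The filtered network therefore has $\gamma_\infty>1$, and Proposition 1(ii) applies.

(i) **1. Port description.** Remove the edges with $r_i>0$, and set the sources and field fluxes to zero. The remaining linear subnetwork has port voltages $v$ and outgoing port currents $I$.

It is stable when its ports are closed by unit resistors. Otherwise, by passivity, it would have an undamped mode with $v=I=0$. That mode would extend to a mode of $AQ$, contrary to (A3). Hence
$$v+I=\Gamma(s)(v-I),$$
where $\Gamma$ is symmetric and satisfies $\|\Gamma\|\le1$ on $\Re s\ge0$.

Let $v'$ be the terminal voltages of the removed edges, and insert two-ports with scattering matrices $\Sigma_i$:
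$$\begin{bmatrix}v_i-I_i\\v_i'+y_i\end{bmatrix}=\Sigma_i\begin{bmatrix}v_i+I_i\\v_i'-y_i\end{bmatrix}.$$
The direct connection is $\Sigma=\Sigma_0$. An edge with gain $k_i$ imposes $v_i'=(R_i+j\nu/k_i)y_i$.

For $\nu\ne0$, call $(\nu,\Sigma)$ *regular* if these port equations have only the zero solution for all $k_i\in\mathcal D_i$. The discs are compact, so regularity is an open condition. By (7), the pairs $(\pm\omega,\Sigma_0)$ are regular.

Let $G_\Sigma(j\nu)$ be the map from $w$ to $Ex$ when the removed edges obey $y=Qx+Ew$. Symmetry of $\Gamma$ and $\Sigma$ gives $v'^{\mathsf T}\hat y=\hat v'^{\mathsf T}y$ for any two phasor solutions. Since $j\nu x_i=v_i'-R_iy_i$, the matrix $G_\Sigma$ is symmetric. The argument of Lemma 1 then shows that
$$(\nu,\Sigma)\text{ regular}\ \Longrightarrow\ \|G_\Sigma(j\nu)\|<1.\tag{11}$$

**2. A regular path from $\Sigma_0$ to $0$.** Work at $\nu=\omega$ and omit subscripts. Put $Z_k=R+j\omega/k$. At each port use the attenuator
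$$v-Z_qI=h(v'-Z_qy),\qquad v'+Z_qy=h(v+Z_qI),$$
with $h$ decreasing from $1$ to $0$. At $h=1$ it is the direct connection. Its even and odd impedances are $Z_q(1\pm h)/(1\mp h)$. Its scattering matrix is therefore a symmetric contraction that depends continuously on $h$.

For $k\in\mathcal D$ we have $\Im Z_k>0$. Hence the Möbius map
$$m(k)=\frac{Z_k-Z_q}{Z_k+Z_q}$$
sends $\mathcal D$ onto a bounded disc containing zero. By convexity, $h^2m(k)=m(k')$ for some $k'\in\mathcal D$.

The attenuator equations give $v-Z_qI=h^2m(k)(v+Z_qI)$, that is, $v=Z_{k'}I$. Thus the subnetwork sees another admissible gain at each port. Regularity of $(\omega,\Sigma_0)$ forces $v=I=0$. Then $(Z_k+Z_q)y=0$, so $y=v'=0$. This part of the path is regular.

At $h=0$, the two sides are separately terminated by $Z_q$. Move both terminations along the segment from $Z_q$ to $1$. The subnetwork side stays nonsingular because the terminations have positive real part. The edge side stays nonsingular because $Z_k$ plus the termination has positive imaginary part. The path ends at $\Sigma=0$.

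The same argument shows that the conjugate path is regular at $-\omega$.

**3. Other frequencies.** If $\|\Sigma\|\le\epsilon$, the edges see the total impedance $Z=\operatorname{diag}(R_i+1)+O(\epsilon)$. The estimate is uniform in $\nu$ because $\|\Gamma\|\le1$. We have
$$G_\Sigma(j\nu)=-E(j\nu+ZQ)^{-1}ZE.$$
At $\Sigma=0$, this has norm at most $\max_ir_i/q_i<1$, and the inverse is bounded uniformly in $\nu$. Hence $\|G_\Sigma(j\nu)\|<1$ for all $\nu$ if $\epsilon$ is small.

Decrease $\epsilon$ so that $(\nu,\Sigma)$ is regular whenever $|\nu-\omega|\le\epsilon$ and $\Sigma$ is within $\epsilon$ of the path. Do the same at $-\omega$ for the conjugate path. Take $\Phi$ from Lemma 2. By (b), (c) and (11),
$$\|G_{\Phi(j\nu)}(j\nu)\|<1\qquad\text{for all }\nu\in\mathbb R.\tag{12}$$

**4. Realization.** A real rational symmetric matrix that is analytic and contractive in the right half-plane is the scattering matrix of a network of resistors, inductors, capacitors and ideal transformers. Its fluxes and charges can be taken to form a minimal state [18]. Apply this theorem to each block of $\Phi$.

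Since $\|\Phi(\infty)\|<1$, the filter equations can be solved for $(I,v')$ in terms of $(v,y)$ and the filter state. The filtered network thus has the form (1), with additional linear edges. Its matrix $-A$ is the hybrid matrix of a passive reciprocal memoryless multiport, so (A1) and (A2) hold.

To check (A3), suppose that the nominal filtered network has a mode with $\Re s\ge0$. The subnetwork, the nominal edges and the filters are each stable when closed by unit resistors. Therefore the waves entering the filters are not all zero. The subnetwork and the edges reflect with norm at most one, so $\|\Phi(s)\|\ge1$. By (a), $s=\pm j\omega$, which contradicts regularity of $(\pm\omega,\Sigma_0)$.

The filtered transfer matrix vanishes at infinity, so (12) gives $\gamma_\infty<1$. Proposition 1(i) completes the proof. □

### G. Proof of Proposition 4

(i) The synchronous machines have a common limiting speed, since their angle differences converge. Let $X_0$ be the steady-state phasor of the limiting regime with $\phi_1=0$. The function $e^{j\theta_1(t)}X_0$ solves the actual electromagnetic equations up to a residual that tends to zero. The claim follows from (10).

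(ii) For every rotor motion, $x\equiv0$ is a solution. If $\gamma_\infty<1$, then $x\to0$. Hence $T_i^e\to0$ and $\dot\theta_i\to T_i/F_i$ along every solution.

If $\gamma_\infty\ge1$, then $0\in\Re\Lambda$ by Proposition 2(iii). Appendix D gives a nonzero solution $c\,\delta e^{j\nu t}$, for any $c>0$, with all speeds equal to $\nu$. Its electromagnetic energy is $c^2H_0>0$, and its torques are constants $c^2t_i$. It solves (6) for $T_i=F_i\nu+c^2t_i$.

The same torques admit the solution $x=0$, $\dot\theta_i=T_i/F_i$. The two total energies differ by
$$c^2\Big(H_0-\nu\sum_i\frac{M_it_i}{F_i}\Big)-\frac{c^4}{2}\sum_i\frac{M_it_i^2}{F_i^2}.$$
If some $t_i\ne0$, the quartic coefficient is nonzero. Otherwise the quadratic coefficient is $H_0>0$. The energies therefore differ for some $c$. □
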